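# How Many Columns Are Enough? Nearly Instance-Optimal Matrix Approximation with Linear, Quadratic or Convex Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times m$ matrix is to be approximated from a few fully observed columns and inexact side information. The side information is an arbitrary subspace of matrices, possibly with a quadratic penalty, or an arbitrary closed convex set. On every input, the expected squared Frobenius error, penalty included, should be within a factor $1+\varepsilon$ of the best fit to the whole matrix. For every such family and every $\varepsilon\le1$, a single semidefinite program nearly determines the number of columns required. If its value is $\gamma$, then any algorithm, adaptive or not, needs $\gamma/3$ columns in expectation, and an efficient non-adaptive algorithm attains the factor $1+2\varepsilon$ with $O(\gamma\log 2n)$ columns. The logarithm cannot be removed from this bound, and the optimal number is NP-hard to approximate within any constant. Adaptivity never helps, but least squares with data-independent column weights can need exponentially more columns than the optimum. For an $l$-dimensional row space, such as that of polynomial rows, a $d$-column scheme with error ratio at most $(d+1)/(d+1-l)$ exists for every $d\ge l$.

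## I. Introduction

When a matrix is expensive to compute, it is often available only one column at a time. CUR methods [2], [3] then do not apply, since they also use rows, and prior knowledge must replace the missing rows. Chae, Narayanamurthy, Bac, Mallikarjun Sharada and Mitra [1] studied the model $M=QS+E$, in which $S$ is a known polynomial basis. They bounded the error of uniform column sampling under incoherence and spectral gap assumptions, and they left open which other kinds of side information can be handled. Here we ask that question about all algorithms: *given the side information, how many columns are necessary and sufficient?*

When all rows lie near one $l$-dimensional subspace, the problem is active linear regression. Chen and Price [4] showed that $O(l/\varepsilon)$ samples suffice. Volume sampling gives the error ratio $l+1$ with $l$ samples [5], and any constant oversampling ratio gives a constant error ratio [6].

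For a general subspace of matrices, one column reveals many linear measurements at once, and the dimension no longer predicts the cost. The closest earlier work is generalized Christoffel sampling [7]. It bounds the cost by the sum of the spectral leverages of the columns, times a logarithm of the dimension. That sum can be of order $n$ when one column suffices (Section V). Nearly instance-optimal bounds are known for sparsity patterns under matrix–vector queries [8]; see also [9] for prescribed row subspaces. Such queries, however, may involve every column.

Our contributions are as follows.

1. A semidefinite program gives the column complexity of every linear, quadratically penalized or closed convex family, for $\varepsilon\le1$. The upper and lower bounds differ by a factor $O(\log 2n)$ in the count and a constant factor in $\varepsilon$ (Theorem 1 and Corollary 1).
2. The upper bound comes from a randomized Newton–Schulz iteration. Its overhead depends on the height of a column, and not on the number of columns or the dimension of the family.
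3. An exact variational formula shows that non-adaptive linear algorithms are optimal (Theorem 2).
4. For the model of [1], and so for active linear regression, a scheme with at most $\lceil l/\varepsilon\rceil+l-1$ columns exists. The leading constant is sharp as the leverage scores and then $\varepsilon$ tend to zero (Theorem 3).
5. The logarithm is needed, constant-factor approximation is NP-hard, and least squares with data-independent column weights can be exponentially suboptimal (Theorem 4).

Section II describes the application, and Section III gives the model and the algorithm. Section IV states the main results and key lemmas. Section V contains examples and limits. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $[m]=\{1,\dots,m\}$. A matrix $M$ is identified with the vector $y=(y_1,\dots,y_m)\in\mathbb R^{nm}$ of its columns. A map $A$ acting on $y$ is split accordingly into blocks $A_1,\dots,A_m$.

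## II. Motivating Application

In variational transition state theory, column $j$ of $M$ lists the Hessian eigenvalues at the $j$-th point of a reaction path. Each column costs one quantum-chemical Hessian calculation [1], [10].

The model $QS+E$ treats all vibrational modes alike, but more may be known. Different modes may call for different polynomial degrees, and some may vary only near the transition state. A symmetric reaction relates the columns at the two ends of the path. Each of these facts defines a subspace of matrices. Smoothness along the path can be expressed by a quadratic penalty, and the ordering of the eigenvalues by a convex constraint. Since such information is only approximately true, the error should degrade in proportion to the mismatch.

## III. Problem Formulation and Algorithm

### A. Problem setting

The side information is a subspace $\mathcal F\subseteq\mathbb R^{n\times m}$ of dimension $q\ge1$ and a positive semidefinite quadratic form $\operatorname{pen}$ on $\mathcal F$, which may be zero. Set
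$$f_M(X)=\|M-X\|_F^2+\operatorname{pen}(X),\qquad \operatorname{opt}(M)=\min_{X\in\mathcal F}f_M(X).$$
No assumption is made on $M$.

**Definition 1.** An *algorithm* is a measurable randomized procedure that reads columns of $M$, possibly adaptively, and returns $\hat M\in\mathcal F$. It is *$\varepsilon$-accurate* if $\mathbb E f_M(\hat M)\le(1+\varepsilon)\operatorname{opt}(M)$ for every $M$. Its *cost* is the supremum over $M$ of the expected number of columns read. The *column complexity* $d^*(\varepsilon)$ is the infimum of the costs of $\varepsilon$-accurate algorithms.

Choose coordinates $X=Ux$, $x\in\mathbb R^q$, such that $\|Ux\|^2+\operatorname{pen}(Ux)=\|x\|^2$. Let $U_jx$ be column $j$ of $Ux$, and put
$$L=I-UU^T,\qquad w=\max_j\operatorname{rank}U_j\le n .$$
Then $0\preceq L\preceq I$. Expanding the square gives
$$f_M(Ux)=\operatorname{opt}(M)+\|x-U^Ty\|^2,\qquad \operatorname{opt}(M)=y^TLy. \tag{1}$$

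A *linear scheme* draws, independently of $M$, a set $J\subseteq[m]$ and a matrix $A$ with $A_j=0$ for $j\notin J$. It reads the columns in $J$ and returns $UAy$. By (1), it is $\varepsilon$-accurate exactly when
$$\mathbb E\,(A-U^T)^T(A-U^T)\preceq\varepsilon L. \tag{2}$$
If $\operatorname{pen}=0$, then $LU=0$, so (2) forces $AU=I$ almost surely.

**Definition 2.** The *fractional column number* is
$$\gamma(\varepsilon)=\min\Big\{\sum_{j=1}^m\frac{\|B_j\|^2}{\|U_j\|^2+\varepsilon}\ :\ (B-U^T)^T(B-U^T)\preceq\varepsilon L\Big\}. \tag{3}$$

The denominators are constants, so (3) is a semidefinite program. Its feasible points are $B=U^T+\sqrt\varepsilon\,ZL^{1/2}$ with $\|Z\|\le1$, and $\gamma$ is nonincreasing in $\varepsilon$.

### B. Algorithm

For a block matrix $C$ and $\theta>0$, let $\mathsf{Samp}_\theta(C)$ be the random matrix whose blocks are independent, with block $j$ equal to $C_j/\pi_j$ with probability
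$$\pi_j=\frac{\|C_j\|^2}{\|C_j\|^2+\theta}$$
and equal to zero otherwise. The error $N=\mathsf{Samp}_\theta(C)-C$ satisfies, for every vector $z$,
$$\mathbb EN=0,\qquad \mathbb E\|Nz\|^2=\sum_{j:\,\pi_j>0}\Big(\frac1{\pi_j}-1\Big)\|C_jz_j\|^2\le\theta\|z\|^2. \tag{4}$$

Let $B$ solve (3) at accuracy $\varepsilon$, and let $B'$ solve it at accuracy $1$. Let $\Pi$ be the block diagonal projector onto the ranges of the $U_j$. Since $\Pi U=U$ and $\Pi L\Pi\preceq L$, the matrix $B'\Pi$ is also optimal. We may therefore assume $\operatorname{rank}B'_j\le w$.

Write $B'=U^T+ZL^{1/2}$ and $U_0=(I-U^TU)^{1/2}$. To absorb the penalty, append one more block:
$$\tilde U=\begin{bmatrix}U\\U_0\end{bmatrix},\qquad \tilde B=\big[\,B'\ \ \ U_0-ZU\,\big],\qquad \tilde y=\begin{bmatrix}y\\0\end{bmatrix}.$$
The new block of $\tilde y$ is known, so it costs nothing. From $L^{1/2}U=UU_0$ we get
$$\tilde U^T\tilde U=I,\qquad \tilde B\tilde U=I,\qquad \|\tilde y-\tilde Ux\|^2=f_M(Ux). \tag{5}$$

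**Algorithm 1** (parameters $\varepsilon>0$ and $0<\eta\le1$)

1. **Residual correction.** Start from $A=0$. Repeat $\lceil\log_4w\rceil$ times:
$$A\leftarrow A+\mathsf{Samp}_{1/4}(\tilde B)\,(I-\tilde UA).$$
2. **Randomized Newton–Schulz iteration.** For $s=1,2,\dots$, set $R=I-A\tilde U$. If $\|R\|\le\frac12$, set $A^\circ=(I-R)^{-1}A$ and go to stage 3. Otherwise update
$$A\leftarrow (I+R)A+\mathsf{Samp}_{2^{-s}}(R\tilde B)\,(I-\tilde UA).$$
3. **Matrix approximation.** Set $x_0=A^\circ\tilde y$ and return $U\hat x$, where
$$\hat x=BUx_0+\mathsf{Samp}_{\eta\varepsilon/32}(B)\,(y-Ux_0).$$

Each call to $\mathsf{Samp}$ uses fresh randomness. Multiplication on the left preserves zero blocks, so the output involves only the columns selected in some call. Thus Algorithm 1 is a linear scheme, and all of its columns can be computed in one batch.

## IV. Main Result and Proof Sketch

### A. Main result

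**Theorem 1.** *For every $(\mathcal F,\operatorname{pen})$ and every $\varepsilon>0$,*
$$d^*(\varepsilon)\ge\gamma(\varepsilon)/3 .$$
*For $0<\eta\le1$, Algorithm 1 is $(1+\eta)\varepsilon$-accurate and has cost at most*
$$\frac{96}{\eta}\,\gamma(\varepsilon)+(4\log_2w+20)\,\gamma(1).$$
*In particular, $d^*(2\varepsilon)\le(116+4\log_2w)\,\gamma(\varepsilon)$ for $\varepsilon\le1$.*

For $\Sigma\succeq0$ and $y\sim\mathcal N(0,\Sigma)$, let
$$\phi_J(\Sigma)=\mathbb E\big\|U^Ty-\mathbb E[U^Ty\mid y_J]\big\|^2$$
be the least mean squared error attainable from the columns in $J$. A linear estimator attains it.

**Theorem 2 (Adaptivity does not help).** *For every $(\mathcal F,\operatorname{pen})$ and every $\varepsilon>0$,*
$$d^*(\varepsilon)=\sup_{\Sigma\succeq0}\Big\{\min_{J\subseteq[m]}\big(|J|+\phi_J(\Sigma)\big)-\varepsilon\operatorname{tr}(L\Sigma)\Big\}, \tag{6}$$
*and a linear scheme attains this cost. Moreover, suppose that an algorithm always reads at most $d$ columns and, for each $M$, achieves $f_M(\hat M)\le(1+\varepsilon)\operatorname{opt}(M)$ with probability at least $2/3$. Then $d\ge d^*(74\varepsilon)$.*

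Definition 1 also makes sense for a closed convex set in place of $\mathcal F$.

**Corollary 1 (Convex side information).** *Let $\mathcal K$ be a closed convex set with more than one point, and let $\operatorname{pen}=0$. For every $\varepsilon>0$, the column complexity of $\mathcal K$ equals that of the subspace parallel to its affine hull.*

For the model of [1], the logarithm disappears and the constants improve.

**Theorem 3 (Row-space side information).** *Let $\mathcal F=\{QS:Q\in\mathbb R^{n\times l}\}$, where $S\in\mathbb R^{l\times m}$ has rank $l$, and let $\operatorname{pen}=0$. Let $\tau$ be the largest diagonal entry of $S^\dagger S$.*

*(a) For $l\le d\le m$, there is a linear scheme that always reads at most $d$ columns and satisfies, for every $M$,*
$$\mathbb E\|M-\hat M\|_F^2\le\frac{d+1}{d+1-l}\,\min_Q\|M-QS\|_F^2 .$$

*(b) For every $\varepsilon>0$,*
$$\max\Big\{l,\ \frac{l}{(\sqrt\varepsilon+\sqrt\tau)^2}\Big\}\le d^*(\varepsilon)\le\Big\lceil\frac l\varepsilon\Big\rceil+l-1 .$$

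*(c) For all $d\ge l$, there is an $S$ for which every $\varepsilon$-accurate algorithm that always reads at most $d$ columns has $\varepsilon\ge\frac{l}{4(d+1-l)}$.*

### B. Discussion

**Interpreting $\gamma$.** The matrix $B$ is the mean of an estimator, and the constraint in (3) limits its bias. If column $j$ enters that mean with weight $\|B_j\|$, it must be read often enough to keep the variance below $\varepsilon$. The unbiased choice $B=U^T$ gives sampling by the spectral leverages $\|U_j\|^2$, as in [7]. The program spends the allowed bias on moving weight to fewer columns.

**Comparison with [1].** Let $M=QS+E$, and let $\hat M_r$ be a best rank-$r$ approximation of the output in Theorem 3(a). Weyl's inequality gives $\|M-\hat M_r\|\le\sigma_{r+1}(M)+2\|M-\hat M\|$. Hence
$$\big(\mathbb E\|M-\hat M_r\|^2\big)^{1/2}\le\sigma_{r+1}(M)+2\sqrt{\tfrac{d+1}{d+1-l}}\;\|E\|_F .$$
The bound in [1] multiplies $\sigma_{r+1}^2(M)$ by a factor of order $mn/d^2$ and assumes incoherence and a gap. None of these is needed here. The sampling distribution, however, is designed from $S$, whereas [1] samples uniformly.

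**Time complexity.** Program (3) minimizes a convex function over a spectral-norm ball, so it can be solved to any additive accuracy in polynomial time. The analysis applies to any feasible points, with their objective values in place of $\gamma$. Each iteration of Algorithm 1 takes polynomial time, and stage 2 has $O(\sqrt{\log 2q})$ iterations in expectation. Theorem 3(a) is an existence result, and we claim no running time for it. Applying Algorithm 1 with $n=1$ to every row, with the same random choices, gives an efficient scheme with $O(l/\varepsilon)$ columns for $\varepsilon\le1$. This is the order obtained in [4].

### C. Proof sketch and key lemmas

The upper bound rests on replacing a left inverse by a random one that uses few blocks.

**Lemma 1.** *Stage 2 stops almost surely, and $A^\circ\tilde U=I$. For every vector $u$ and every $j\in[m]$,*
$$\mathbb E\|(I-\tilde UA^\circ)u\|^2\le16\|(I-\tilde U\tilde B)u\|^2,\qquad \Pr(A^\circ_j\ne0)\le(2\log_2w+10)\|B'_j\|^2 .$$

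Stage 1 is iterated Monte Carlo correction, as in [11], [12] and the golfing scheme [13]. Used alone, it would have to run for about $\log q$ rounds. We stop it once the residual $R$ has mean square $1/w$ in every direction. Stage 2 is a sampled form of Schulz's iteration [14]. It samples from $R\tilde B$, whose blocks are now small even in the Frobenius norm, so its costs are summable.

For the lower bound, we first reduce to linear schemes and then pass to their means.

**Lemma 2.** *(a) Run any algorithm on $y\sim\mathcal N(0,\Sigma)$, and let $U\hat x$ be its output. Given its random seed, the set $J$ it reads and the values $y_J$, the vector $\hat x-U^Ty$ is Gaussian with a covariance of trace $\phi_J(\Sigma)$.*

*(b) If $\min_J(|J|+\phi_J(\Sigma))\le d+\varepsilon\operatorname{tr}(L\Sigma)$ for all $\Sigma\succeq0$, then some $\varepsilon$-accurate linear scheme has $\mathbb E|J|\le d$.*

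*(c) If $\min_{|J|\le d}\phi_J(\Sigma)\le\varepsilon\operatorname{tr}(L\Sigma)$ for all $\Sigma\succeq0$, then some $\varepsilon$-accurate linear scheme always has $|J|\le d$.*

**Lemma 3.** *The mean $\bar A=\mathbb EA$ of an $\varepsilon$-accurate linear scheme is feasible in (3), and*
$$\Pr(j\in J)\ge\frac{\|\bar A_j\|^2}{\|\bar A_j\|^2+\varepsilon}.$$

Lemma 2(a) is the classical reason why adaptation does not help under Gaussian priors [15]. Minimax principles for Monte Carlo methods are also classical [16]. Theorem 3(a) combines Lemma 2(c) with the volume sampling calculation of Guruswami and Sinop [17], in the form for single eigenvectors found in [18].

## V. Examples and Limits

We give analytic examples in place of numerical experiments. Throughout this section, $\operatorname{pen}=0$.

**One column can suffice when the leverages are large.** Let $\mathcal F$ consist of the $n\times(n+1)$ matrices $[\,x\ \ \sqrt\varepsilon\operatorname{diag}(x)\,]$. Then $\sum_j\|U_j\|^2=(1+n\varepsilon)/(1+\varepsilon)$. Fitting a pair $(\alpha,\beta)$ by $\alpha\,(1,a)$ gives the loss
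$$(\beta-a\alpha)^2=(1+a^2)\min_x\|(\alpha,\beta)-x\,(1,a)\|^2. \tag{7}$$
So the first column alone is $\varepsilon$-accurate, and $d^*(\varepsilon)=1$.

**Approximation can cost more than identification.** Two columns determine an $n\times n$ Toeplitz matrix. For each $t\le n$, the Toeplitz family has a unit-norm member with one entry $t^{-1/2}$ in each of the first $t$ columns and no other nonzero entries. Every feasible $B$ has $BU=I$, so $\sum_{j\le t}\|B_j\|\ge\sqrt t$. Hardy's inequality gives $\sum_j\|B_j\|^2\ge\frac14\ln n$. By Theorem 1, $d^*(1)\ge\frac1{24}\ln n$.

A *column-weighted least squares* method draws weights $\omega_j\ge0$ independently of $M$, reads the columns with $\omega_j>0$, and minimizes $\sum_j\omega_j\|M_j-X_j\|^2$ over $X\in\mathcal F$. The weights may have any joint distribution.

**Theorem 4.** *(a) There are subspaces with arbitrarily large $n$ for which $\gamma(\varepsilon)\le2/\varepsilon$ and $d^*(\varepsilon)>\frac12\log_2n$ for all $\varepsilon>0$.*

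*(b) For each fixed $\varepsilon>0$, it is NP-hard to approximate $d^*(\varepsilon)$ within any constant factor, given a basis of $\mathcal F$.*

*(c) For $\varepsilon\le1/144$, there is a subspace with $d^*(\varepsilon)\le\lceil1/\varepsilon\rceil+1$ on which every $\varepsilon$-accurate column-weighted least squares method has cost at least $\varepsilon\,2^{\lfloor1/(144\varepsilon)\rfloor-4}$.*

Part (a) is the gap between integral and fractional covers [19], with $w$ playing the role of the set size.

## VI. Conclusions

For linear, quadratically penalized or closed convex side information, and for $\varepsilon\le1$, one semidefinite program tells when column sampling is enough for a near-best Frobenius fit. Its answer is accurate up to a logarithm of the column height and a constant factor in $\varepsilon$. Nonconvex families, guarantees relative to the spectral norm of the mismatch, and an efficient construction for Theorem 3(a) are not settled here.

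## Appendix

### A. Proof of Lemma 1

Write $U,B$ for $\tilde U,\tilde B$, so that $U^TU=BU=I$. For the analysis, let stage 2 run forever. Let $A^{(s)}$ and $R^{(s)}$ be the matrices after $s$ of its updates, and let $\kappa$ be the first $s\ge0$ with $\|R^{(s)}\|\le\frac12$.

Let $N$ be the sampling error of the current step. The updates in stages 1 and 2 are, respectively,
$$A^+=B+N(I-UA),\qquad A^+=A+RB+N(I-UA). \tag{8}$$

*Residual.* In both cases the new residual is $R^+=I-A^+U=-NUR$. Apply (4) conditionally at each step. For every fixed $x$,
$$\mathbb E\|R^{(s)}x\|^2\le w^{-1}\,2^{-s(s+1)/2}\,\|x\|^2. \tag{9}$$
Summing over a basis and using Markov's inequality gives $\Pr(\kappa>s)\le4q\,2^{-s(s+1)/2}$. So $\kappa$ is finite almost surely, and $\mathbb E\kappa=O(\sqrt{\log2q})$. Since $AU=I-R$, we have $A^\circ U=I$.

*Columns.* Fix $j\in[m]$. Stage 1 selects it with probability at most
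$$4\lceil\log_4w\rceil\|B_j\|^2\le(2\log_2w+4)\|B_j\|^2.$$
The rank of $B_j$ is at most $w$, so $\|B_j\|_F^2\le w\|B_j\|^2$. By (9), step $s$ of stage 2 selects $j$ with probability at most
$$2^s\,\mathbb E\|R^{(s-1)}B_j\|_F^2\le2^{\,s-s(s-1)/2}\|B_j\|^2 .$$
These coefficients are $2,2,1,\frac14,\frac1{32},\dots$, and their sum is less than $6$. This proves the probability bound.

*Error.* Put $z=(I-UB)u$, so that $Bz=0$. By (8), the two updates give
$$A^+z=N(z-UAz),\qquad A^+z=Az+N(z-UAz).$$
Thus $Az$ always has mean zero, and it is a martingale during stage 2. Define
$$g=\mathbb E\|z-UAz\|^2=\|z\|^2+\mathbb E\|Az\|^2 .$$
Initially $g=\|z\|^2$. In stage 1, (4) gives $g^+\le\|z\|^2+g/4$, so $g\le\frac43\|z\|^2$. In step $s$ of stage 2, it gives $g^+\le(1+2^{-s})g$. Since $\prod_{s\ge1}(1+2^{-s})<2.4$, we obtain $\mathbb E\|A^{(s)}z\|^2\le\frac94\|z\|^2$ for every $s$.

Optional stopping and Fatou's lemma give the same bound at time $\kappa$. As $\|(I-R^{(\kappa)})^{-1}\|\le2$, it follows that $\mathbb E\|A^\circ z\|^2\le9\|z\|^2$. Finally, $A^\circ U=I$ implies $(I-UA^\circ)u=z-UA^\circ z$. Minkowski's inequality gives the factor $(1+3)^2=16$. ∎

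### B. Proof of Lemma 2

(a) Fix the seed. If the run on $y$ reads exactly $J$, then the run on any input that agrees with $y$ on $J$ is identical. So the event of reading exactly $J$, and the output on that event, are functions of $y_J$. The Gaussian vector $U^Ty-\mathbb E[U^Ty\mid y_J]$ is independent of $y_J$, which proves the claim.

(b) Let $\mathcal C$ be the set of pairs $(t,W)$ such that some linear scheme satisfies
$$\mathbb E|J|\le t,\qquad \mathbb E(A-U^T)^T(A-U^T)\preceq W .$$
Mixing schemes shows that $\mathcal C$ is convex.

It is also closed. By Jensen's inequality we may replace $A$ by $\mathbb E[A\mid J]$, so a scheme consists of one probability and one matrix for each of the finitely many sets $J$. Given a convergent sequence in $\mathcal C$, pass to a subsequence on which these probabilities converge. The matrices attached to sets of positive limiting probability are bounded, so they converge along a further subsequence. The remaining terms are positive semidefinite and may be dropped.

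Suppose that $(d,\varepsilon L)\notin\mathcal C$. Strict separation gives a number $\lambda$ and a symmetric matrix $\Sigma$ with
$$\lambda d+\varepsilon\operatorname{tr}(L\Sigma)<\inf_{(t,W)\in\mathcal C}\big(\lambda t+\operatorname{tr}(W\Sigma)\big).$$
Since $t$ and $W$ can be increased within $\mathcal C$, we have $\lambda\ge0$ and $\Sigma\succeq0$. The infimum therefore equals $\min_J(\lambda|J|+\phi_J(\Sigma))$. The inequality is strict, so we may increase $\lambda$ slightly and then rescale to $\lambda=1$. This contradicts the hypothesis. Hence $(d,\varepsilon L)\in\mathcal C$, which by (2) is the claim.

(c) Repeat the argument of (b), allowing only sets with $|J|\le d$ and omitting the coordinate $t$. ∎

### C. Proof of Lemma 3

Feasibility follows from (2) and Jensen's inequality. Place a unit vector $z\in\mathbb R^n$ in column $j$, with zeros elsewhere. By (2) and $L\preceq I$, the total variance of $A_jz$ is at most $\varepsilon$. Since $A_jz=0$ when $j\notin J$, the Cauchy–Schwarz inequality gives
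$$\|\bar A_jz\|^2\le\Pr(j\in J)\,\mathbb E\|A_jz\|^2\le\Pr(j\in J)\big(\|\bar A_jz\|^2+\varepsilon\big).$$
Take $z$ to be a top right singular vector of $\bar A_j$. ∎

### D. Proof of Theorem 2

Consider an $\varepsilon$-accurate algorithm of cost $c$, and average over $y\sim\mathcal N(0,\Sigma)$. By (1) and Lemma 2(a), $\mathbb E\phi_J(\Sigma)\le\varepsilon\operatorname{tr}(L\Sigma)$, while $\mathbb E|J|\le c$. So the supremum in (6) is at most $c$. In particular it is at most $m$. Lemma 2(b), with $d$ equal to this supremum, gives a linear scheme that attains it.

For the last assertion, fix $\Sigma$, let $\phi=\min_{|J|\le d}\phi_J(\Sigma)$, and take any $t>3\varepsilon\operatorname{tr}(L\Sigma)$. By the hypothesis and Markov's inequality, $\|\hat x-U^Ty\|^2\le t$ with probability at least $1/3$. A Gaussian vector $\xi$ with any mean and covariance $C\ne0$ satisfies
$$\Pr(\|\xi\|^2\le t)\le\sqrt{\mathrm e}\;\mathbb E\,\mathrm e^{-\|\xi\|^2/(2t)}\le\sqrt{\mathrm e}\,\det(I+C/t)^{-1/2}\le\sqrt{\mathrm e\,t/\operatorname{tr}C}.$$
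Lemma 2(a) now gives $\phi\le9\mathrm e\,t$. Since $27\mathrm e<74$, we get $\phi\le74\varepsilon\operatorname{tr}(L\Sigma)$. Lemma 2(c) yields $d^*(74\varepsilon)\le d$. ∎

### E. Proof of Theorem 1

Every feasible $B$ in (3) has $\|B_j-U_j^T\|\le\sqrt\varepsilon$. Therefore
$$\tfrac13\big(\|U_j\|^2+\varepsilon\big)\le\|B_j\|^2+\varepsilon\le3\big(\|U_j\|^2+\varepsilon\big). \tag{10}$$
Apply Lemma 3 to the optimal linear scheme of Theorem 2, sum over $j$, and use (10). This gives $d^*(\varepsilon)\ge\gamma(\varepsilon)/3$.

For Algorithm 1, equations (1) and (5) and Lemma 1 give
$$\mathbb E\|y-Ux_0\|^2\le\mathbb Ef_M(Ux_0)\le16f_M(UB'y)\le32\operatorname{opt}(M).$$
In stage 3, $\hat x=By+N(y-Ux_0)$, where $N$ is independent of $x_0$. With $\theta=\eta\varepsilon/32$, (4) gives
$$\mathbb E\|\hat x-U^Ty\|^2\le\|(B-U^T)y\|^2+\theta\,\mathbb E\|y-Ux_0\|^2 . \tag{11}$$
The right side is at most $(1+\eta)\varepsilon\operatorname{opt}(M)$, as required.

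Since $\|U_j\|\le1$, we have $\sum_j\|B'_j\|^2\le2\gamma(1)$. By Lemma 1, stages 1 and 2 cost at most $(4\log_2w+20)\gamma(1)$. By (10), stage 3 costs at most
$$\sum_j\frac{\|B_j\|^2}{\|B_j\|^2+\theta}\le\frac{32}\eta\sum_j\frac{\|B_j\|^2}{\|B_j\|^2+\varepsilon}\le\frac{96}\eta\,\gamma(\varepsilon).$$
The last assertion follows with $\eta=1$, because $\gamma(1)\le\gamma(\varepsilon)$ for $\varepsilon\le1$. ∎

### F. Proof of Corollary 1

Translate so that $0$ lies in the relative interior of $\mathcal K$, and let $\mathcal F=\operatorname{span}\mathcal K$.

Let $\hat X$ be the output of an $\varepsilon$-accurate algorithm for $\mathcal F$, and let $X$ be the projection of $M$ onto $\mathcal F$. Let $a$ and $b$ be the points of $\mathcal K$ nearest to $\hat X$ and $X$, respectively. Convexity gives $\|\hat X-b\|_F^2\ge\|\hat X-a\|_F^2+\|a-b\|_F^2$. Hence
$$\|X-a\|_F^2-\|X-b\|_F^2\le2\langle X-\hat X,b-a\rangle-\|a-b\|_F^2\le\|X-\hat X\|_F^2 .$$
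The left side equals $\|M-a\|_F^2-\operatorname{dist}(M,\mathcal K)^2$. The right side has mean at most $\varepsilon\operatorname{dist}(M,\mathcal F)^2\le\varepsilon\operatorname{dist}(M,\mathcal K)^2$. So returning $a$ is $\varepsilon$-accurate for $\mathcal K$.

Conversely, run an $\varepsilon$-accurate algorithm for $\mathcal K$, of cost $c$, on $ty$ with $y\sim\mathcal N(0,\Sigma)$ and $t>0$. Its output lies in $\mathcal F$, so (1) and Lemma 2(a) give
$$\operatorname{tr}(L\Sigma)+\mathbb E\phi_J(\Sigma)\le(1+\varepsilon)\,t^{-2}\,\mathbb E\operatorname{dist}(ty,\mathcal K)^2 .$$
The ratio $\operatorname{dist}(ty,\mathcal K)/t$ is at most $\|y\|$, and it equals $\operatorname{dist}(y,\mathcal F)$ for small $t$. By dominated convergence, the right side tends to $(1+\varepsilon)\operatorname{tr}(L\Sigma)$ as $t\to0$. Thus $\min_J(|J|+\phi_J(\Sigma))\le c+\varepsilon\operatorname{tr}(L\Sigma)$, and (6) gives $c\ge d^*(\varepsilon)$. ∎

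### G. Proof of Theorem 3

It suffices to treat $n=1$. A linear scheme for one row can be applied to all rows with the same $J$ and $A$. Conversely, an algorithm for $n$ rows can be run on inputs whose only nonzero row is the first. So let $U\in\mathbb R^{m\times l}$ have orthonormal columns, and put $P=UU^T$ and $s=d-l$.

(a) The case $d=m$ is trivial, so let $d<m$. Fix $\Sigma\succeq0$ and $\alpha>0$. For large $t$,
$$\Sigma\preceq(1+\alpha^{-1})P\Sigma P+(1+\alpha)L\Sigma L\preceq K:=tP+(1+\alpha)L\Sigma L+\alpha L .$$
The error of each linear estimator is monotone in the covariance, so $\phi_J(\Sigma)\le\phi_J(K)$.

The eigenvalues of $K$ are $t$, repeated $l$ times, and positive numbers $\mu_1,\dots,\mu_{m-l}$ that do not depend on $t$. Let $\lambda$ be this list with one copy of $t$ removed, and let $e_k$ denote the elementary symmetric polynomials. Draw a $d$-element set $J$ with probability proportional to $\det K_{JJ}$.

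Let $u$ be a column of $U$. Under the covariance $K$, the conditional variance of $u^Ty$ given $y_J$ is $t-t^2u_J^TK_{JJ}^{-1}u_J$. Summing the principal minors of $K+huu^T$ gives, for every $h$,
$$\sum_{|J|=d}\det K_{JJ}\,\big(1+h\,u_J^TK_{JJ}^{-1}u_J\big)=(t+h)\,e_{d-1}(\lambda)+e_d(\lambda).$$
Comparing the coefficients of $h$, the mean of the conditional variance over $J$ is
$$\frac{t\,e_d(\lambda)}{t\,e_{d-1}(\lambda)+e_d(\lambda)}\le\frac{e_d(\lambda)}{e_{d-1}(\lambda)} .$$
As $t\to\infty$, the last ratio tends to $e_{s+1}(\mu)/e_s(\mu)\le e_1(\mu)/(s+1)$. Sum over the $l$ columns of $U$ and let $\alpha\to0$. This gives
$$\min_{|J|=d}\phi_J(\Sigma)\le\frac l{s+1}\operatorname{tr}(L\Sigma).$$
Lemma 2(c) applies with $\varepsilon=l/(d+1-l)$.

(b) The upper bound follows from (a). For the lower bound, take an optimal linear scheme and put $p_j=\Pr(j\in J)$. Since $AU=I$, we always have $|J|\ge l$. By (2), $\mathbb E\|A_j\|^2\le(\sqrt\varepsilon+\sqrt\tau)^2$. Two applications of the Cauchy–Schwarz inequality give
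$$l=\mathbb E\operatorname{tr}(AU)\le(\sqrt\varepsilon+\sqrt\tau)\sum_j\|U_j\|\sqrt{p_j}\le(\sqrt\varepsilon+\sqrt\tau)\sqrt{l\,d^*(\varepsilon)} .$$

(c) Take $m=l+2s+1$. By the Schur–Horn theorem, we can choose $U=S^T$ with all squared row norms equal to $l/m$. By Lemma 2(a) and (c), we may assume that the algorithm is a linear scheme, and we may pad $J$ to size $d$.

Let $\nu_1,\dots,\nu_{s+1}$ be the eigenvalues of the Gram matrix of the unread rows of $U$. Their mean is $l/m$. Since $A$ is a left inverse supported on $J$, convexity gives
$$\|A-U^T\|_F^2\ge\operatorname{tr}(U_J^TU_J)^{-1}-l=\sum_i\frac{\nu_i}{1-\nu_i}\ge\frac{(s+1)\,l}{2s+1}.$$
Taking the trace in (2) bounds the mean of the left side by $\varepsilon(2s+1)$. Hence $\varepsilon\ge(s+1)l/(2s+1)^2\ge l/(4(s+1))$. ∎

### H. Proof of Theorem 4

Given a $b$-uniform hypergraph on $[m]$, let $\mathcal F$ have one row for each edge, equal to an arbitrary multiple of the indicator of that edge. Then $\|U_j\|^2\le1/b$, and the choice $B=U^T$ gives $\gamma(\varepsilon)\le m/(b\varepsilon)$. The condition $AU=I$ forces $J$ to meet every edge. By Theorem 2, $d^*(\varepsilon)$ is at least the vertex cover number.

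(a) For even $m$, take all subsets of size $b=m/2$ as edges. Then $n\le2^m$, and the cover number is $m/2+1$.

(b) We use the following result of Guruswami and Lee [20]. For every $k\ge2$, it is NP-hard to distinguish two kinds of $2k$-uniform hypergraphs:

- those with a vertex $k$-coloring in which every edge contains all $k$ colors;
- those with no independent set containing half of the vertices.

In the second case, $d^*(\varepsilon)\ge m/2$.

In the first case, read a uniformly random color class, at cost $m/k$. Fit each row by the mean of its observed entries on its edge. For a row with entries $z_j$ on an edge $\Gamma$, let $\bar z$ be their mean, and let $\bar z_c$ be their mean within color $c$. The expected excess error of this row is
$$\frac1k\sum_c2k\,(\bar z_c-\bar z)^2\le2\sum_{j\in\Gamma}(z_j-\bar z)^2 .$$
The resulting estimate $x_0$ thus satisfies $\mathbb E\|y-Ux_0\|^2\le3\operatorname{opt}(M)$. Apply (11) with $B=U^T$ and $\theta=\varepsilon/3$. This gives $d^*(\varepsilon)\le\frac mk\big(1+\frac3{2\varepsilon}\big)$. For large $k$, the ratio between the two cases exceeds any given constant.

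(c) Put $K=\lfloor1/(144\varepsilon)\rfloor-1$ and $h=2^K$, and number the columns $0,\dots,h$. Each row of a member of $\mathcal F$ is an arbitrary multiple of a fixed vector.

- For row $*$, this vector is $(1,h^{-1/2},\dots,h^{-1/2})$.
- For row $(j,k)$, with $j\in[h]$ and $0\le k\le K$, it has the entry $1$ in column $0$, the entry $a_k=\sqrt{\varepsilon2^{-k}}$ in column $j$, and zeros elsewhere.

By (7), column $0$ suffices for all rows $(j,k)$. By Theorem 3, $\lceil1/\varepsilon\rceil$ columns suffice for row $*$. This proves the bound on $d^*(\varepsilon)$.

Now take an $\varepsilon$-accurate column-weighted least squares method of cost $d$. It must be exact on $\mathcal F$, so almost surely some weight is positive.

First let $M$ have a single nonzero entry, equal to $1$, in row $*$ and column $0$. The fitted coefficient is $\hat z=\omega_0/(\omega_0+h^{-1}\sum_{j\ge1}\omega_j)$, and accuracy gives $\mathbb E(\hat z-\frac12)^2\le\varepsilon/4$. So the event $G=\{\frac13\le\hat z\le\frac23\}$ has probability at least $1-9\varepsilon\ge\frac12$. On $G$, normalize $\omega_0=1$. Then $h/2\le\sum_{j\ge1}\omega_j\le2h$.

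Next place the single entry in row $(j,k)$ and column $j$. The best coefficient lies in $[0,\sqrt\varepsilon]$ and $\operatorname{opt}(M)\le1$. So the fitted coefficient $\hat x$ satisfies $\mathbb E\hat x^2\le4\varepsilon$. On $G$, it equals $\omega_ja_k/(1+\omega_ja_k^2)$, and its square is at least $\frac29\omega_j$ when $1\le\omega_ja_k^2\le2$. Therefore
$$\mathbb E\big[\omega_j;\ G,\ 2^k/\varepsilon\le\omega_j\le2^{k+1}/\varepsilon\big]\le18\varepsilon .$$
These $K+1$ ranges cover every weight in $[1/\varepsilon,2h]$. Weights below $1/\varepsilon$ contribute at most $d/\varepsilon$ in total expectation. Summing over $j$ and $k$ gives
$$\frac h4\le\frac d\varepsilon+18\varepsilon(K+1)h\le\frac d\varepsilon+\frac h8 .$$
Hence $d\ge\varepsilon h/8$, which is the stated bound. ∎
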